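# Minimax Queue Length Regret for Every Service Model, With and Without an Exploration Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual queueing bandit, a scheduler learns unknown departure probabilities while it serves jobs. For logistic models, Bae and Lee obtained queue length regret $\widetilde O(T^{-1/2})$ by stopping exploration shortly before a known horizon $T$. They later reached the same order without a cutoff. We characterize the minimax regret, and the value of the cutoff, for every class of service models.

For a fixed number of contexts and any set of servers, we prove that the queueing problem is equivalent to a bandit problem with two budgets and no queue. The equivalence loses only logarithmic factors, uniformly in the class, the horizon and the slack $\epsilon$. One budget is set by the slack and the other by the congestion tolerated before $T$. Knowing the horizon removes the second budget.

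For logistic servers on a $d$-dimensional sphere, the optimal rate is $d^2/(\epsilon^3T)$ with a known horizon and eventually $d/(\epsilon^{3/2}\sqrt T)$ without one. For a sparse logistic class, the two rates are $T^{-1/2}$ and $T^{-1/3}$. For arbitrary context distributions and fixed slack, the known-horizon problem is equivalent to learning from a pool of jobs.

## 1 Introduction

Call centers, compute clusters and LLM routers assign jobs to servers before they know how well each server handles each job. Queueing bandits (Krishnasamy et al., 2021) model this situation, and contextual queueing bandits (Bae et al., 2026) let the departure probability depend on the job. Performance is measured by queue length regret, the expected number of extra jobs at time $T$ relative to an informed oracle.

Bae and Lee (2026a) proved an $\widetilde O(T^{-1/2})$ upper bound and an $\Omega(T^{-1/2})$ lower bound for logistic models. Their algorithm explores at a rate proportional to the slack and stops shortly before $T$. Bae and Lee (2026b) then obtained $\widetilde O(\epsilon^{-9/2}T^{-1/2})$ without knowing $T$, with a lower bound of order $\epsilon^{-2}T^{-1/2}$.

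These results concern the worst logistic feature map. They agree with a rule of thumb from Krishnasamy et al.: once the queue is stable, its regret behaves like the per-round regret of a bandit algorithm. They leave open whether this rule holds in general and whether a cutoff is ever needed. Behind both questions lies a more basic one: which statistical quantity does queue length regret measure?

We answer it as follows.

- **From bandits to queues.** We define a bandit quantity $\mathcal S(n,B)$, the minimax simple regret under a time budget $n$ and a congestion budget $B$. A three-phase policy turns any algorithm for this problem into a scheduler (Theorem 4).
- **From queues to bandits.** Every scheduler yields a bandit algorithm whose simple regret is at most a constant times its queue length regret (Theorem 9). The two reductions determine the trade-off between terminal regret and earlier congestion.
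- **New optimal rates.** The cutoff can change the exponent of $T$, even for logistic models.
- **Arbitrary contexts.** At fixed slack, we characterize the known-horizon regret for every class of context distributions and service models (Theorem 15).

The table lists the optimal rates after the queue can be stabilized, up to logarithmic factors.

| Class | Known horizon | Unknown horizon |
|---|---|---|
| Any class (Corollary 10) | $\mathcal S(T,\infty)$ | $\inf_B\{\mathcal S(T,B)+B/T\}$ |
| Sphere (Proposition 13) | $d^2/(\epsilon^3T)$ | $d^2/(\epsilon^3T)+d/(\epsilon^{3/2}\sqrt T)$ |
| Sparse (Proposition 14, $\beta=1$) | $(\epsilon^5T)^{-1/2}$ | $(\epsilon^5T)^{-1/2}+(\epsilon^5T)^{-1/3}$ |

## 2 Preliminaries

### 2.1 Model

Let $\mathcal X$ be a set of $M$ contexts and let $\mathcal A$ be an arbitrary measurable set of servers. In each round, independently, a job with context $x$ arrives with probability $\lambda_x$. No job arrives with probability $1-\lambda$, where $\lambda=\sum_x\lambda_x$. A job can be served from the round after its arrival. The queue length at the start of round $t$ is $Q(t)$, and $Q(1)=0$.

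If $Q(t)>0$, the policy picks a waiting job, with context $x_t$, and a server $a_t$. The job departs with probability $f(x_t,a_t)$. The policy knows the arrival probabilities and a class $\mathcal F$ that contains $f$.

Write $v(x)=\max_af(x,a)$, which we assume is attained, and $\Delta(x,a)=v(x)-f(x,a)$. Let $\Delta_t=\Delta(x_t,a_t)$, with $\Delta_t=0$ in empty rounds. For $H\subseteq\mathcal X$ and a *routing* $\alpha:\mathcal X\to\mathcal A$, define the loads
$$\rho_H=\sum_{x\in H}\frac{\lambda_x}{v(x)},\qquad \rho=\rho_{\mathcal X},\qquad \rho(\alpha)=\sum_x\frac{\lambda_x}{f(x,\alpha(x))}.$$

### 2.2 Oracle policy and queue length regret

The oracle serves an available pair with the largest departure probability. With $Q^*$ its queue length, the regret is $R_T=\mathbb E[Q(T)-Q^*(T)]$. For a given policy, put $\bar R_T=\sup_{f\in\mathcal F}R_T$. Let $R_T^*$ be the infimum of $\bar R_T$ over all policies.

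### 2.3 Workloads and coupling

Give each job with context $x$ a hidden *requirement*, geometric with mean $1/v(x)$. A service on $(x,a)$ is independently *wasted* with probability $\Delta(x,a)/v(x)$ and is *useful* otherwise. A job departs when its number of useful services reaches its requirement. This reproduces the model. Let $I_t$ indicate a wasted service in round $t$.

Let $Y_H(t)$ be the requirement that arrives in round $t$ with a context in $H$. Let $W_H(t)$ be the total remaining requirement of the waiting $H$-jobs. Define $W_H^*(1)=0$ and $W_H^*(t+1)=(W_H^*(t)-1)^++Y_H(t)$, so that
$$W_H^*(T)=\max_{2\le s\le T}\Big\{\sum_{t=s-1}^{T-1}Y_H(t)-(T-s)\Big\}.\tag{1}$$
Put $Z_H=W_H-W_H^*$, and drop the subscript when $H=\mathcal X$. By induction, $Z_H\ge0$. Moreover,
$$Z(t+1)\le Z(t)+I_t,\quad\text{with equality if }W^*(t)>0.\tag{2}$$

Let $\tau_w$ be the time that the chain $W^*$ takes to reach zero from $w$, and let $h_j(w)=\mathbb P(\tau_w\ge j)$. Finally, let $H_u=\{x:v(x)\ge u\}$.

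**Lemma 1.** *For every policy,*
$$R_T=\int_0^1\mathbb E Z_{H_u}(T)\,du,\qquad \mathbb EZ(T)=\sum_{t<T}\mathbb E\big[I_t\,h_{T-t}(W(t))\big].$$

### 2.4 Assumptions

The numbers $p,\epsilon\in(0,1)$ are known, and the following hold for every $f\in\mathcal F$.

**Assumption 2.** For all $x$ and $a$, we have $\lambda_x\ge p$ and $p\le f(x,a)\le1-p$.

**Assumption 3.** $\epsilon\le1-\rho\le\epsilon/p$.

Assumption 3 says that the capacity slack has order $\epsilon$. Its upper bound is automatic if $p\le\epsilon$. No structure is imposed on $\mathcal F$.

Constants $c,C>0$ depend only on $p$ and may change between occurrences. We use throughout that $M\le1/p$, that $\lambda\le1-p$, and that $1-\rho_H\ge p$ for $H\ne\mathcal X$. Since $H_u=\mathcal X$ for $u\le p$, we also have $R_T\ge p\,\mathbb EZ(T)$.

### 2.5 The budgeted bandit problem

A *rule* $\sigma$ consists of a routing $\alpha$ and a priority order $z_1,\dots,z_M$ of the contexts, with $z_1$ served first. Its loss is
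$$\ell(\sigma)=\frac1{\epsilon^2}\sum_x\Delta(x,\alpha(x))+\frac1\epsilon\Big(v(z_M)-\min_xv(x)\Big)+\sum_{i<M}\big(v(z_{i+1})-v(z_i)\big)^+.$$
With one context, this is $\epsilon^{-2}$ times the usual simple regret.

A *bandit algorithm* adaptively pulls pairs $(x,a)$ and observes independent $\mathrm{Bern}(f(x,a))$ outcomes. It eventually stops and outputs a rule. It groups its pulls into consecutive *sessions*, and may open a new session before any pull. The $i$-th pull of a session has *level* $k=\min\{\sqrt i,1/\epsilon\}$. Summing over all pulls, each with its own level $k$ and gap $\Delta$, define
$$\mathrm{Time}=\frac1\epsilon\sum\Big(\frac1k+\Delta\Big),\qquad \mathrm{Cost}=\frac1\epsilon\sum k\Delta .$$

Let $\mathcal S(n,B)$ be the infimum of $\sup_f\mathbb E\ell(\sigma)$ over algorithms that satisfy $\mathbb E\,\mathrm{Time}\le n$ and $\mathbb E\,\mathrm{Cost}\le B$ for all $f\in\mathcal F$. Let
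$$\mathcal U(n)=\inf_{B\ge0}\{\mathcal S(n,B)+B/n\}.$$
Both functions are nonincreasing. If $B=\infty$, a single session is best. Thus, for $n\ge\epsilon^{-2}$ and up to constants in the budgets, **$\mathcal S(n,\infty)$ is the minimax loss with $n$ pulls and cumulative regret $\epsilon n$.**

Finally, consider the ordinary contextual bandit with i.i.d. contexts of law $(\lambda_x/\lambda)_x$. Let $n_0$ be the least $n\ge\epsilon^{-2}$ for which some algorithm has expected $n$-round regret at most $p^2\epsilon n/16$ on all of $\mathcal F$. This will be the time needed to stabilize the queue.

## 3 Optimal queue length regret via budgeted exploration

### 3.1 Motivation and comparison with previous works

Bae and Lee (2026a) explore uniformly in an $\epsilon$ fraction of the rounds. We treat the slack as a regret budget that any bandit algorithm may spend. The following intuition explains the definitions above.

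A service wasted at queue length $k$ leaves extra work in the system for about $k/\epsilon$ rounds. This gives Cost. A queue that starts empty supplies about $k^2$ observations before it reaches length $k$, and then needs about $k/\epsilon$ rounds to empty again. This gives Time. Short sessions are therefore cheap but slow.

With a known horizon, Cost is irrelevant, because the queue forgets exploration that ends early enough. With an unknown horizon, we spread Cost evenly over time by launching each experiment at a random empty round.

### 3.2 Proposed algorithm

The policy receives a bound $N\ge3$ on the times of interest, budgets $B(s)\in[0,\infty]$, and optionally a deadline $T\le N$. Put
$$L=\log N,\qquad n_1=\lceil C_1L\epsilon^{-2}\rceil,\qquad T_1=C_3n_0L^2.$$
Below, $c_1$ is sufficiently small, and $C_1,C_2,C_3$ are chosen sufficiently large in this order. "With high probability" (w.h.p.) means with probability at least $1-N^{-b}$, where the fixed exponent $b$ can be made as large as needed by enlarging the constants.

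A routing is *safe* if $\rho(\alpha)\le1-\epsilon/2$. To *test* $\alpha$, estimate each $f(x,\alpha(x))$ from $n_1$ outcomes and accept if the estimated load is at most $1-5\epsilon/8$. By Hoeffding's inequality, w.h.p. the test rejects an unsafe routing and accepts one with load at most $1-3\epsilon/4$.

The policy keeps a *default rule*, which it follows except when it makes a pull. To execute a bandit algorithm, round each level down to a power of two. A *block* is a maximal sequence of pulls in one session with the same rounded level $k$. A block is executed in *bursts*:

- A burst starts in an empty round. It ends as soon as the block is complete or $Q>k$.
- During a burst, let $(x,a)$ be the pending pull. If the default order selects a job with context $x$, that job goes to server $a$, and its outcome answers the pull.
- After a burst, the default rule is followed until the queue is empty.

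**Algorithm 1.**

1. *Phase 1: stabilization.* Find a safe routing and empty the queue (Lemma 5). This routing, with any order, is the first default.
2. *Phase 2: budgeted exploration.* Divide the rounds from $\lceil T_1/8\rceil$ on into frames. A frame that starts in round $s$ has length $D=4\lceil s/(C_2L)\rceil$. In each frame:
   - Choose a bandit algorithm that attains $\mathcal S(c_1D,B(s))$ within $N^{-2}$. Call the frame *active* if its worst-case expected loss is at most $c_1/\epsilon$.
   - If the frame is active, launch an *experiment* with probability $1/(\epsilon D)$ in each empty round of its second quarter, at most once. The experiment executes the bandit algorithm and then tests the output routing in one further session.
   - The frame *succeeds* if the experiment ends within it and the test accepts. The output then becomes the default in the first empty round after the frame. Unfinished experiments are dropped.
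3. *Phase 3: cutoff.* If a deadline is given, make no pulls from round $T-n_1$ on.

**Theorem 4.** *For every $f\in\mathcal F$ and $T_1\le t\le N$, Algorithm 1 without a deadline satisfies*
$$R_t\le CL^2\max_{t/8\le s\le t}\mathcal S\big(cs/L,B(s)\big)+CL\max_{t/8\le s\le t}\frac{B(s)}s+\frac1N .$$
*With a deadline $T\in[T_1,N]$, the bound holds at $t=T$ without the second term.*

### 3.3 Proof of Theorem 4

We use four lemmas, which are proved in Appendix B. The last three assume that all defaults are safe.

**Lemma 5.** *Phase 1 can be implemented so that, w.h.p., it ends by round $T_1/8$ with a safe routing and an empty queue.*

**Lemma 6.** *A bandit algorithm that is executed from an empty round, and never dropped, takes at most $C\,\mathbb E\,\mathrm{Time}$ rounds in expectation.*

**Lemma 7.** *W.h.p., from the end of Phase 1 to round $N$, we have $W\le CL/\epsilon$, and the queue empties in the first quarter of every frame. Given any history with $Q\le CL/\epsilon$ at the start of an active frame, the frame succeeds with probability at least $1/100$, unless the cutoff interrupts it.*

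**Lemma 8.** *If $\sigma$ is the default in round $t$, then*
$$\int_0^1Z_{H_u}(t)\,du\le Z(t)+\Big(\epsilon W^*(t)+\max_{G\ne\mathcal X}W_G^*(t)\Big)\ell(\sigma).$$

*Proof of Theorem 4.* Queue lengths are at most $N$. At an additive cost of $N^{-2}$, we may therefore assume that Phase 1 succeeds, and analyze the modified policy whose test never accepts an unsafe routing. Condition on the history at the end of Phase 1. Both our queue and the oracle's are then empty, so Lemma 1 applies from that round.

Let $r$ be $N^{-2}$ plus the first maximum in the theorem. Let $\ell_{\max}$ be the largest loss of a default used in rounds $t-n_1,\dots,t$.

**Step 1: $\mathbb E\ell_{\max}\le CLr$.** A safe routing has $p\sum_x\Delta(x,\alpha(x))\le\rho(\alpha)-\rho\le\epsilon/p$. Hence $\ell_{\max}\le C/\epsilon$, which proves the claim if $r>c_1/\epsilon$.

Otherwise all frames that start in $[t/8,t]$ are active. At least $cC_2L$ of them lie within $[t/8,t/2]$. By Lemma 7, w.h.p. one of these succeeds, and its output is installed before round $t-n_1$. Then $\ell_{\max}$ is at most the sum of the losses of the outputs of the frames that start in $[t/8,t]$. There are at most $CL$ such frames, and each contributes at most $r$ in expectation.

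**Step 2: old rounds and default rounds.** Lemma 8 and the tail bounds of Lemma 16(a) give
$$R_t\le\mathbb EZ(t)+CL\,\mathbb E\ell_{\max}+N^{-2}.$$
Expand $\mathbb EZ(t)$ by Lemma 1. Rounds before $t-n_1$ contribute at most $N^{-2}$, by Lemmas 7 and 16(a). Later rounds that are not pulls contribute at most $n_1\epsilon^2\mathbb E\ell_{\max}/p\le CL^2r$. With a deadline $T=t$, no other rounds remain, and the proof is complete.

**Step 3: pulls.** At most two frames meet the last $n_1$ rounds. Fix an active one, starting in round $s$, and condition on the history at $s$. This determines the default under which its experiment runs.

For $u$ in the second quarter of the frame, $W(u)$ dominates a copy of $W^*$ started from zero in round $s$. Lemma 16(b) gives $\mathbb P(Q(u)=0)\le C\epsilon$. Hence the launch occurs in round $u$ with probability at most $C/D$.

Now consider the experiment without dropping, and count rounds from its launch. It starts from an empty queue, so its law does not depend on $u$. Define
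$$\phi(j)=\mathbb E\sum_{\text{pull rounds }i<j}I_i\,h_{j-i}(W(i)).$$
A pull of level $k$ is made only when $Q\le k$. Given the observed history, $W$ then has mean at most $k/p$, and the service is independently wasted with probability at most $\Delta/p$. Since $\sum_{j\ge1}h_j(w)\le w/\epsilon$,
$$\sum_j\phi(j)\le C\,\mathbb E\,\mathrm{Cost}\le C\big(B(s)+n_1r\big),$$
where $n_1r$ accounts for the test. Dropping an experiment only removes pulls. The frame therefore contributes at most
$$\sum_u\mathbb P(\text{launch in round }u)\,\phi(t-u)\le\frac{C(B(s)+n_1r)}D\le CL\frac{B(s)}s+Cr .$$
The additive errors total at most $CL^2N^{-2}$, which is at most $1/N$ because $N\ge T_1$. ∎

## 4 Queue length regret lower bound analysis

The converse applies to every policy, including policies that know $T$.

**Theorem 9.** *Let $T\ge5\epsilon^{-2}$, and suppose that a policy has $\bar R_T\le c/\epsilon$. Put*
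$$B_T=\sum_{t<T}\min\{\bar R_t,1/\epsilon\}+\epsilon^{-2}\bar R_T .$$
*Then $n_0\le CT\log T$ and*
$$\bar R_T\ge c\max\big\{\mathcal S(CT,\infty),\ \mathcal S(CT\log^2T,\,CB_T)\big\}.$$

In particular, the regret is at least of the order of the oracle's whole queue until time $n_0$, up to a logarithmic factor. After that time, the two theorems give the following characterization.

**Corollary 10.** *(a) Known horizon. For $T\ge Cn_0\log^2T$ with $T\ge5\epsilon^{-2}$,*
$$c\min\{1/\epsilon,\ \mathcal S(CT,\infty)\}\le R_T^*\le C\log^2T\cdot\mathcal S(cT/\log T,\infty)+T^{-2}.$$

*(b) Unknown horizon. One policy satisfies $\bar R_t\le CL^2\,\mathcal U(ct/L)+2/N$ for all $t\in[T_1,N]$. Conversely, suppose that $t\,r(t)$ is nondecreasing and that some policy has $\min\{\bar R_t,1/\epsilon\}\le r(t)$ for all $t\le T$, where $T\ge5\epsilon^{-2}$. Then*
$$r(T)\ge c\min\{1/\epsilon,\ \mathcal U(CT\log^2T)\}.$$

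*Proof.* For (a), use Theorem 9, and Theorem 4 with $B\equiv\infty$ and $N=T^2$. For the upper bound in (b), let $B(s)$ attain $\mathcal U(cs/L)$ within $N^{-2}$. For the converse, we may assume $r(T)<c/\epsilon$. Then $\bar R_T\le r(T)$ and $B_T\le CTr(T)\log T$, and Theorem 9 applies. ∎

We call $\mathcal U$ the optimal unknown-horizon rate in the sense of (b). For polynomial rates, the logarithms inside $\mathcal S$ and $\mathcal U$ become logarithmic factors.

### 4.1 Proof of Theorem 9

A bandit algorithm can simulate the policy. It generates the arrivals itself and obtains each departure by pulling $(x_t,a_t)$. A *run* is one such simulation of rounds $1,\dots,T-1$.

The main difficulty is to read a static rule from a policy that may depend arbitrarily on the queue. Estimating $v$ would not suffice, since the regret can be much smaller than $T^{-1/2}$. We instead look for observable events on which a wrong answer forces excess workload. Write $r=\bar R_T$.

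**Lemma 11.** *There is $\epsilon_0>0$, depending only on $p$, with the following property. For each question below, some procedure observes one run and gives an answer with probability at least $c$. Its expected error, counted as zero when it gives no answer, satisfies the stated bound.*

1. *Which server $a$ should serve $x$? The error $\Delta(x,a)$ has expectation at most $C\epsilon^2r$.*
2. *Which of two given contexts goes first? The error $(v(\mathrm{second})-v(\mathrm{first}))^+$ has expectation at most $Cr$.*
3. *If $\epsilon\le\epsilon_0$, which context $z$ goes last? The error $v(z)-\min v$ has expectation at most $C\epsilon r$.*

**Lemma 12.** *A run can be carried out in each of three ways:*

1. *in one session, with $\mathbb E\,\mathrm{Time}\le CT$;*
2. *in several sessions, with $\mathbb E\,\mathrm{Time}\le CT\log^2T$ and $\mathbb E\,\mathrm{Cost}\le CB_T$;*
3. *in the ordinary contextual bandit, with expected total regret at most $C\epsilon T\log T$.*

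*Proof of Theorem 9.* For each of the at most $C$ questions, repeat independent runs until an answer appears. The expected number of runs is at most $C$, and the error bounds increase by a constant factor.

The answers to question 2 form a tournament, and every tournament has a directed Hamiltonian path. If $\epsilon\le\epsilon_0$, order $\mathcal X\setminus\{z\}$ along such a path and put $z$ last. If $\epsilon>\epsilon_0$, order all of $\mathcal X$ along such a path. In that case the second term of $\ell$ is at most $1/\epsilon_0$ times the third. With the routing from question 1, the resulting rule has $\mathbb E\ell\le Cr$ for every $f$.

By Wald's identity and parts 1 and 2 of Lemma 12, this algorithm meets either pair of budgets in the theorem. This proves the inequality.

Finally, use part 3 of Lemma 12 to obtain the routing in the ordinary contextual bandit, and follow it thereafter. The expected $n$-round regret is at most $C\epsilon T\log T+C\epsilon^2rn$. Since $r\le c/\epsilon$, this is at most $p^2\epsilon n/16$ when $n$ is a large multiple of $T\log T$. ∎

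## 5 Examples and arbitrary contexts

Let $\mu(z)=(1+e^{-z})^{-1}$ and $\epsilon\le1/2$. Both examples have a single context.

### 5.1 A sphere of servers

Let $d\ge2$. The servers $a$ and the unknown parameter $\theta$ range over the unit sphere of $\mathbb R^d$. Set $f(a)=\mu(\langle a,\theta\rangle)$ and $\lambda=(1-\epsilon)\mu(1)$. The assumptions hold with $p=1/4$.

**Proposition 13.** *Here $n_0\le Cd^2\epsilon^{-2}$ and $\mathcal S(n,B)\asymp\epsilon^{-2}\min\{1,d^2/g\}$, where $g=\epsilon\min\{n,B\}$. Hence, for $T\ge\widetilde\Omega(d^2\epsilon^{-2})$ and $q=d^2/(\epsilon^3T)$, the optimal rate is $\widetilde\Theta(q)$ with a known horizon and $\widetilde\Theta(q+\sqrt q)$ with an unknown horizon.*

*Proof.* We have $\Delta(a)\asymp\|a-\theta\|^2$. The upper bound is trivial if $g\le d^2$. Otherwise pull each basis vector $\lfloor g/(2d)\rfloor$ times, with one pull per session. This meets both budgets. Applying $\mu^{-1}$ to the empirical means, clipped to $[p,1-p]$, gives $\mathbb E\|\hat\theta-\theta\|^2\le Cd^2/g$. Output a unit vector nearest to $\hat\theta$. Exploring in this way for $d\sqrt n$ rounds and then committing has regret $Cd\sqrt n$, which bounds $n_0$.

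For the lower bound, the budgets imply $\mathbb E\sum\Delta\le g$. Write $\theta=(u,\sqrt{1-\|u\|^2})$. Give the $d-1$ coordinates of $u$ independent densities $h^{-1}\cos^2(\pi u_i/2h)$ on $[-h,h]$, with $h=1/(2\sqrt d)$. The Fisher information of this prior has trace at most $Cd^2$.

The Jacobian $A$ of $u\mapsto\theta$ satisfies $A^{\mathsf T}\theta=0$ and $\|A\|\le2$. So a pull of $a$ has information of trace at most $C\|A^{\mathsf T}(a-\theta)\|^2\le C\Delta(a)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error from below by $(d-1)^2$ divided by the sum of the prior trace and the expected data trace. Apply it to the algorithm truncated after $j$ pulls, and let $j\to\infty$. The output has expected gap at least $cd^2/(g+d^2)$. The rates follow from Corollary 10. ∎

The rule of thumb, with per-round bandit regret $d/\sqrt T$ and queue memory $\epsilon^{-2}$, predicts $d/(\epsilon^2\sqrt T)$. This has the wrong power of $T$ for a known horizon and the wrong power of $\epsilon$ for an unknown one.

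### 5.2 A sparse model

Fix $\beta\in[\epsilon,1]$, $p=1/10$ and $\lambda=(1-\epsilon)/2$. The unknown parameter is $\theta=\gamma e_i\in\mathbb R^d$, with $i\in[d]$ and $0\le\gamma\le p^2\epsilon/16$. There are plain servers $j\in[d]$, with $f(j)=\mu(\theta_j)$. There are also probes $\xi\in\{\pm1\}^d$, with $f(\xi)=\mu(\langle\xi,\theta\rangle-\beta)$. Playing any plain server shows that $n_0=\lceil\epsilon^{-2}\rceil$.

**Proposition 14.** *Let $d\ge n\ge16\epsilon^{-2}$ and $m=\min\{\epsilon n/\beta,\ \epsilon B/\beta,\ \epsilon\sqrt{nB/\beta}\}$. Then $\mathcal S(n,B)$ equals $\epsilon^{-2}\min\{\epsilon,m^{-1/2}\}$ up to a factor $C\sqrt{\log d}$. Hence, for $\widetilde\Omega(\beta\epsilon^{-3})\le T\le\sqrt d$ and $y=1/(\epsilon^5T)$, the optimal rates are*
$$\widetilde\Theta\big((\beta y)^{1/2}\big)\qquad\text{and}\qquad\widetilde\Theta\big((\beta y)^{1/2}+(\beta y^2)^{1/5}+(\beta y)^{1/3}\big)$$
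*for a known and an unknown horizon, respectively.*

*Proof.* Every probe has a gap between $c\beta$ and $\beta$. If $m\le C\epsilon^{-2}$, any plain server attains the upper bound. Otherwise pull $\lfloor cm\rfloor$ uniformly random probes in sessions of $k^2$ pulls, where $k=\lceil m/(\epsilon n)\rceil\le2/\epsilon$. For small $c$,
$$\mathrm{Time}\le(4cm/k+4k+cm\beta)/\epsilon\le n,\qquad \mathrm{Cost}\le cmk\beta/\epsilon\le B.$$
Output the coordinate $j$ that maximizes the empirical mean of $\xi_j$ times the outcome. The true mean is of order $\gamma$ for $j=i$ and is zero otherwise. Hoeffding's inequality gives an expected gap of at most $C\sqrt{\log d/m}$.

Conversely, let $\nu$ count the probes of a feasible algorithm under $\theta=0$. Summing over probes, the budgets give
$$\mathbb E\nu\le C\epsilon n/\beta,\qquad \mathbb E\sum k\le C\epsilon B/\beta,\qquad \mathbb E\sum 1/k\le\epsilon n.$$
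Since $k\ge1$, these bounds and the Cauchy–Schwarz inequality give $\mathbb E\nu\le Cm$. The expected total number of pulls is at most $n$.

The KL divergence from $\theta=0$ to $\theta=\gamma e_i$, averaged over $i$, is therefore at most $C\gamma^2(m+n/d)$. This is at most $1/8$ for $\gamma=c\min\{\epsilon,m^{-1/2}\}$. By Pinsker's inequality, the output is optimal with average probability at most $1/d+1/4$. Every other output has gap at least $c\gamma$. Optimizing over $B$ and applying Corollary 10 gives the rates. ∎

For small $\beta$, the unknown-horizon regret passes through the exponents $1/2$, $2/5$ and $1/3$.

The losses in these examples are as large as possible. For any class, $\mathrm{Cost}\le\mathrm{Time}/\epsilon$, so $\mathcal U(n)\le\min_{m\le n}\{\mathcal S(m,\infty)+m/(\epsilon n)\}$. At fixed slack, a known-horizon exponent $a$ thus implies an unknown-horizon exponent of at least $a/(1+a)$. The examples attain this for $a=1$ and $a=1/2$.

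### 5.3 Arbitrary context distributions

Now let contexts be i.i.d. from an unknown law $\mathcal D$ on any space, and let $\mathcal F$ be any class of pairs $(\mathcal D,f)$. Assume only that $\lambda\ge p$, $p\le f\le1-p$ and $\lambda\,\mathbb E[1/v(X)]\le1-\epsilon$. In this subsection, policies may idle.

A *pool learner* receives $n$ i.i.d. jobs at once. It may try any unfinished job on any server, and a job disappears when it succeeds. The learner outputs a routing $\alpha$ and a selector $\psi(x,x')\in\{x,x'\}$. For independent $X,X'\sim\mathcal D$, its loss is
$$\ell_2=\mathbb E\Delta(X,\alpha(X))+\mathbb E\big[\max\{v(X),v(X')\}-v(\psi(X,X'))\big].$$
Let $\mathcal P(n)$ be the minimax expected loss.

**Theorem 15.** *For $T\ge5$ with $T\ge C\epsilon^{-3}\log^2T$,*
$$c\epsilon\,\mathcal P\Big(\frac{CT\log T}\epsilon\Big)-T^{-2}\le\min\{1,R_T^*\}\le\frac{C\log^3T}{\epsilon^6}\,\mathcal P\Big(\frac{c\epsilon T}{\log T}\Big)+T^{-2}.$$

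The proof is in Appendix D. The constants here do not depend on the number of contexts, but the powers of $\epsilon$ do not match.

## 6 Conclusion

Queue length regret is simple regret under two budgets. The slack limits the total cost of exploration, and an unknown horizon adds a charge for the congestion that exploration causes. The cutoff removes this charge, which can square the rate.

Three limitations remain. The sharp dependence on $\epsilon$ is proved for a fixed number of contexts. The policy knows the order of the slack. Without a deadline, it also uses a bound $N$ on the times of interest, at a cost polynomial in $\log N$.

## A Related work

**Queueing and contextual queueing bandits.** The three-phase design and the last-decision comparison in Appendix D come from Bae and Lee (2026a). Capacity slack, the expected-workload potential and randomized timing appear in Bae and Lee (2026b). The second identity in Lemma 1 is a workload version of the policy-switching decomposition of Bae et al. (2026). The first is a discrete form of the identity between work and number of jobs used by Scully et al. (2020).

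Freund et al. (2023) study the early stage of learning. Stahlbuhk et al. (2021) and Lee and Kim (2026) explore for free in empty rounds, which our model does not allow. These works analyze particular model classes. We know of no earlier two-way reduction for arbitrary classes.

**Structured bandits.** Trade-offs between simple and cumulative regret are studied by Bubeck et al. (2011) and Krishnamurthy et al. (2023). Wu et al. (2018) explore when an exogenous load is low. Our load depends on past decisions and changes slowly, which is why sessions appear. The relation between regret and information on the sphere is due to Rusmevichientong and Tsitsiklis (2010). The costly probes of Section 5.2 adapt a construction of Hao et al. (2020).

## B Deferred proofs for Section 3.3

For a safe default routing $\alpha$, let $V$ be the sum of $1/f(x,\alpha(x))$ over the waiting jobs. Then $Q\le V\le Q/p$, and the increments of $V$ are at most $1/p$ in absolute value. Defaults change only when $V=0$. Given the history and the current decision,
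$$\mathbb E[V(t+1)-V(t)]\le-\frac\epsilon2+\mathbf 1\{Q(t)=0\}+\frac{\Delta_t}p\mathbf 1\{t\text{ is a pull}\}.\tag{3}$$
By Azuma's inequality, w.h.p. the martingale part of $V$ changes over every interval of $j$ rounds by at most
$$C\sqrt{jL}\le\epsilon j/4+CL/\epsilon.\tag{4}$$

### B.1 Proof of Lemma 5

Serve jobs in order of arrival, each to completion on one server. The contexts of successive jobs are then i.i.d. Repeat the following *trial* on $n'=n_0+\lceil2n_1/p\rceil$ jobs until a test accepts.

For the first $n_0$ jobs, choose servers by the algorithm that defines $n_0$, and give it the outcome of each job's first service. That algorithm can be viewed as choosing a routing before it sees each context. Let $\alpha$ be its routing at a uniformly random step. Serve the remaining jobs by $\alpha$ and test $\alpha$ on their first outcomes. Reject if some context occurs fewer than $n_1$ times, which w.h.p. does not happen.

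Let $S_i$ and $U_i$ be the service time and the requirement of the $i$-th job of the trial. Abort the trial after job $j$ if $\sum_{i\le j}(S_i-1/\lambda)>C'\epsilon n'$.

First ignore aborts. We have $\mathbb E[\rho(\alpha)-\rho]\le\epsilon/16$, so $\rho(\alpha)\le1-3\epsilon/4$ with probability at least $3/4$. The expected waste $\sum_i(S_i-U_i)$ on this event is at most $C\epsilon n'$. Also $\mathbb EU_i=\rho/\lambda\le1/\lambda$, and Doob's inequality gives
$$\mathbb E\max_j\Big|\sum_{i\le j}(U_i-\mathbb EU_i)\Big|\le C\sqrt{n'}\le C\epsilon n'.$$
For large $C'$, Markov's inequality shows that each trial ends in acceptance with probability at least $1/2$. So w.h.p. there are at most $CL$ trials, they end by round $CLn'$, and the accepted routing is safe.

W.h.p. the waste of every trial, aborted or not, is
$$\sum_i(S_i-1/\lambda)+\sum_i(1/\lambda-U_i)\le C'\epsilon n'+\max_iS_i+\frac{\epsilon n'}{p^2}+C\sqrt{n'L}\le C\epsilon n'.$$
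By (2) and Lemma 16(a), the trials end with $Q\le CL\epsilon n'$. By (3) and (4), the accepted routing empties this queue in $CLn'$ further rounds. Finally, $n'\le Cn_0L$. ∎

### B.2 Proof of Lemma 6

Condition on the history at the start of a burst with rounded level $k$. Let the burst have $\nu$ rounds, $m$ pulls and total pull gap $g$. All uses of optional stopping below are justified by truncation.

We first show that $\mathbb E\nu\le C\,\mathbb Em$. Let $G=\mathcal X\setminus\{z_M\}$, and let $\nu_0$ count the rounds of the burst with no $G$-job present. The part of $V$ due to $G$-jobs starts at zero. Its drift is at most $1-p$ in every round, and at most $-p$ in a round that has a $G$-job and is not a pull. Hence $p\,\mathbb E\nu\le\mathbb E\nu_0+\mathbb Em$.

Consider a round with no $G$-job and no pull. With probability at least $p^2$, the requested context arrives and the job in service, if any, departs. The burst then continues, and the default order selects the requested context in the next round. Thus $\mathbb E\nu_0\le(1+p^{-2})\mathbb Em$, which proves the claim.

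During the burst, $V\le k/p$, and $V=0$ in empty rounds. By (3), the drift of $V^2$ is at most $C$, plus $Ck\Delta_t$ in a pull round. Therefore
$$k^2\,\mathbb P(\text{the burst ends with }Q>k)\le C\,\mathbb Em+Ck\,\mathbb Eg .$$

The burst ends with $Q\le k+1$, so by (3) the queue empties in $Ck/\epsilon$ further rounds in expectation. Since $k\le1/\epsilon$, the burst and the emptying together take expected time at most
$$\frac C\epsilon\Big(\mathbb E[m/k+g]+k\,\mathbb P(\text{the burst completes its block})\Big).$$

Sum over bursts. The first terms total at most $C\,\mathbb E\,\mathrm{Time}$. For the second terms, consider a session with $j$ pulls and final level $k'$. The rounded levels of its blocks sum to at most $2k'$, and $k'\le j/k'\le\sum1/k$. So these terms also total at most $C\,\mathbb E\,\mathrm{Time}$. ∎

### B.3 Proof of Lemma 7

No pull is made when $Q>1/\epsilon$. Applying (3) and (4) from the last round with $Q\le1/\epsilon$ gives $V\le CL/\epsilon$. Given the observed history, $W$ is a sum of $Q$ independent geometric variables, so $W\le CL/\epsilon$ w.h.p. as well.

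The ratio $D\epsilon^2/L$ can be made as large as needed through $C_3$. The first quarter of a frame has no pulls, so (3) and (4) show that the queue empties there.

Consider an active frame with launches suppressed. By (3) and (4), its second quarter contains at least
$$\epsilon D/8-CL/\epsilon-C\sqrt{DL}\ge\epsilon D/16$$
empty rounds with probability at least $1/2$. So a launch occurs with probability at least $(1-e^{-1/16})/2$.

The test adds at most $Cn_1+n_1\epsilon\,\mathbb E\ell\le Cn_1$ to the expected Time. By Lemma 6, the experiment has expected duration at most $C(c_1D+n_1)\le D/8$. It thus ends within $D/2$ rounds with probability at least $3/4$.

Also $\mathbb E[\rho(\alpha)-\rho]\le\epsilon^2\mathbb E\ell/p^2\le\epsilon/32$, so the test accepts with probability at least $3/4$. The frame succeeds with probability at least $(1-e^{-1/16})/4>1/100$. ∎

### B.4 Proof of Lemma 8

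The order has been fixed since the last empty round. From that round, run a copy of the queue with the same arrivals, requirements and order, but with no wasted service. By induction, the copy has no more work of any context than our queue has. For a prefix $P$ of the order, its $P$-workload is $W_P^*$. Summing the differences over contexts gives $Z_P\le Z$.

Let $G=\mathcal X\setminus\{z_M\}$. If $z_M\notin H$, then $Z_H\le W_G\le W_G^*+Z$. For any $H$, we have $Z_H\le W=W^*+Z$.

The set $H_u$ fails to be a prefix only if $v(z_i)<u\le v(z_{i+1})$ for some $i$. If it is not a prefix and contains $z_M$, then $\min v<u\le v(z_M)$. Integrating over $u$ proves the lemma. ∎

## C Deferred proofs for Section 4

Let $J=\lceil c_2\epsilon^{-2}\rceil$, with $c_2$ small. Since $W\ge Q$, Lemmas 1 and 16(d) give, for every $s$,
$$\sum_{s-2J<t<s}\mathbb E\big[\Delta_t\min\{1,\epsilon Q(t)\}\big]\le CR_s.\tag{5}$$
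Also $W(t+1)\ge W(t)+Y(t)-1+I_t$. Hence, for $s'<s$,
$$\sum_{s'\le t<s}\mathbb E\Delta_t\le\sum_{s'\le t<s}\mathbb EI_t\le\frac\epsilon p(s-s')+\mathbb EW(s)\le C\Big(\epsilon(s-s')+\frac1\epsilon+R_s\Big).\tag{6}$$

Let $\overline W$ be the sum of $1/v(x)$ over the waiting jobs. This is the conditional mean of $W$ given the observed history, and $Q\le\overline W\le Q/p$. Under every policy, its increments are bounded by $1/p$ and have conditional mean at least $-\epsilon/p$.

### C.1 Proof of Lemma 11

**An observable bound on excess workload.** For $2\le s\le T$, call a job *$s$-new* if it arrived in round $s-1$ or later. Define:

- $n_H(s)$, the number of rounds in $[s,T-1]$ not spent serving an $s$-new $H$-job;
- $o_H(s)$, the number of $H$-jobs present at $T$ that are not $s$-new;
- $\chi(H)=\min_s\{n_H(s)+o_H(s)\}$.

For every $s$,
$$W_H(T)\ge\sum_{t=s-1}^{T-1}Y_H(t)-(T-s)+n_H(s)+o_H(s).$$
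Taking the maximizer in (1) gives $\chi(H)\le Z_H(T)$. Thus
$$\mathbb E\int_0^1\chi(H_u)\,du\le r.\tag{7}$$

**Question 2.** If $r>p^8/2$, any answer has error at most $Cr$. Otherwise, answer "$x$ before $y$" if $\chi(H)\ge1$ for every $H$ that contains $y$ but not $x$. Failing that, answer "$y$ before $x$" if the symmetric condition holds. For $u\in(v(x),v(y)]$, the set $H_u$ contains $y$ but not $x$. So (7) bounds the expected error by $r$.

Let $G=\mathcal X\setminus\{x,y\}$, and consider the following event:

- $W_G^*(T-3)=0$ and $Z(T)=0$;
- an $x$-job arrives in round $T-3$ and a $y$-job in round $T-2$, each with requirement at least $3$.

By Lemma 16(b), its probability is at least $p^7-r/p\ge p^7/2$. On this event both jobs are present at $T$, and $W_G^*(T-1)=0$. We show that an answer is given.

Suppose not. Then $\chi(H)=\chi(H')=0$ for some sets with $y\in H\setminus H'$ and $x\in H'\setminus H$. Both minima are attained at times at most $T-1$, since the two jobs must be new. Let $s$ be the later of these times. Every round in $[s,T-1]$ serves an $s$-new job with context in $H\cap H'\subseteq G$.

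Let $b-1$ be the last round before $T$ with $W^*=0$, so that $b\le T-2$. By (2) and $Z(T)=0$, we have $Z(b)=0$, and no service in $[b,T-1]$ is wasted. Hence $W(b)=Y(b-1)$, and every job present from round $b$ on is $b$-new.

With $s'=\max\{s,b\}$, every round in $[s',T-1]$ is therefore a useful service of an $s'$-new $G$-job. This requires $\sum_{t=s'-1}^{T-2}Y_G(t)\ge T-s'$. By (1), $W_G^*(T-1)\ge1$, which is a contradiction.

**A heavy-traffic event.** Let $\epsilon\le\epsilon_0$ and $K=[T-J,T-1]$. We claim that, for some $\eta=\eta(p)\in(0,1)$, the following hold together with probability at least $c$:

- (i) $W^*(t)>0$ and $Q(t)\ge\eta/\epsilon$ for all $t\in[T-J,T]$;
- (ii) every context has at least $pJ/2$ arrivals in $K$, and $Q(T)\le pJ/4$;
- (iii) $Z(T)+\max_{H\ne\mathcal X}W_H^*(T)\le\eta/(2M\epsilon)$.

The variable $W^*(T-J)$ dominates a sum of $\lfloor\epsilon^{-2}\rfloor$ independent copies of $Y-1$. This sum has mean at least $-1/(p\epsilon)$ and variance at least $c\epsilon^{-2}$. For small $\epsilon_0$, the Berry–Esseen theorem gives $\mathbb P(W^*(T-J)\ge1/\epsilon)\ge4c_3$, where $c_3=c_3(p)>0$.

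By the conditional Markov inequality, $\mathbb P(W\ge1/\epsilon,\ \overline W<c_3/\epsilon)\le c_3$ in any round. So, with probability at least $3c_3$, we have both $W^*\ge1/\epsilon$ and $\overline W\ge c_3/\epsilon$ in round $T-J$.

Both processes have drift at least $-\epsilon/p$ and increments of bounded variance. For small $c_2$, Kolmogorov's inequality shows that the probability that either falls by more than $c_3/(2\epsilon)$ in the next $J$ rounds is at most $c_3$. Thus (i) holds with probability at least $2c_3$, for $\eta=pc_3/2$.

We have $\mathbb EQ(T)\le C/\epsilon$, $\mathbb EZ(T)\le r/p$, and $\mathbb EW_H^*(T)\le C$ for $H\ne\mathcal X$. By the inequalities of Chebyshev and Markov, (ii) or (iii) fails with probability at most $C\epsilon+C\epsilon r$. This is at most $c_3$ if $\epsilon_0$ and the constant in $r\le c/\epsilon$ are small. The claim follows.

Note that (ii) implies that every context is served in at least $pJ/4$ rounds of $K$.

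**Question 1.** Let $\epsilon\le\epsilon_0$. Consider the rounds of $K$ in which $x$ is served and $Q\ge\eta/\epsilon$. If there are at least $pJ/4$ of them, answer with the server of a uniformly random one. An answer is given on the event above. By (5), the expected error is at most $Cr/J\le C\epsilon^2r$.

Now let $\epsilon>\epsilon_0$. Answer $a_{T-1}$ if context $x$ is served in round $T-1$. By (5), the expected error is at most $Cr\le C\epsilon^2r/\epsilon_0^2$. Suppose that $W^*(T-2)=0$, an $x$-job arrives in round $T-2$, and $Z(T)=0$. By (2), that job is alone in round $T-1$. This event has probability at least $\epsilon p-r/p\ge c$.

**Question 3.** Answer with a context $z$ such that $\chi(H)\ge\eta/(2M\epsilon)$ for every $H\ne\mathcal X$ that contains $z$, if one exists. For $u\in(\min v,v(z)]$, the set $H_u$ is such a set. So (7) bounds the expected error by $C\epsilon r$.

On the event (i)–(iii), the most numerous context $z$ at time $T$ qualifies. To see this, fix $H\ne\mathcal X$ with $z\in H$.

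If $s\le T-J$, the services of a context outside $H$ give $n_H(s)\ge pJ/4\ge\eta/(2M\epsilon)$, for small $\epsilon_0$.

If $s>T-J$, then by (i) and (2) at most $Z(T)$ services in $[s,T-1]$ are wasted. The number of useful services of $s$-new $H$-jobs is at most their total requirement, minus the number of them present at $T$. Writing $Q_H(T)$ for the number of $H$-jobs at $T$, (1) gives
$$n_H(s)+o_H(s)\ge Q_H(T)-W_H^*(T)-Z(T)\ge\frac\eta{M\epsilon}-\frac\eta{2M\epsilon}.\qquad∎$$

### C.2 Proof of Lemma 12

By (6), the total gap $\Gamma=\sum_{t<T}\Delta_t$ satisfies $\mathbb E\Gamma\le C\epsilon T$. A session with $m$ pulls has $\sum1/k\le2\sqrt m+\epsilon m$. Since $T\ge\epsilon^{-2}$, part 1 follows.

**Part 2: time.** Open a new session after each empty round, and also whenever continuing would give the current pull a level above $Q(t)$. Every pull then has level at most $\min\{Q(t),1/\epsilon\}$.

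The last session and the sessions with $m\ge\epsilon^{-2}$ contribute at most $C\epsilon T$ to $\sum1/k$. Any other session occupies $m$ consecutive rounds and is followed by a round with $Q<\sqrt{m+1}$.

By Azuma's inequality, with probability at least $1-1/T$, the process $\overline W$ falls by at most $C\sqrt{j\log T}$ over every interval of $j\le\epsilon^{-2}$ rounds. Then $Q\le C\sqrt{m\log T}$ throughout such a session, and so
$$\sqrt m\le C\sqrt{\log T}\sum_{t\in\text{session}}\frac1{Q(t)} .$$
Lemma 16(c), applied to dyadic ranges of $Q$, gives
$$\mathbb E\sum_{t<T}\frac{\mathbf 1\{Q(t)\ge1\}}{Q(t)}\le C\epsilon T\log T.$$
The exceptional event contributes at most $1$ to $\mathbb E\sum1/k$. Hence $\mathbb E\,\mathrm{Time}\le CT\log^2T$.

**Part 2: cost.** Split $[1,T-1]$ into consecutive intervals $K_1,\dots,K_q$ of length $J$, of which only the first may be shorter. Put $K_{q+1}=\{T\}$ and
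$$d_i=\sum_{t\in K_i}\mathbb E\big[\Delta_t\min\{1,\epsilon Q(t)\}\big],\qquad r_i=\min_{s\in K_{i+1}}R_s .$$
Then $\mathbb E\,\mathrm{Cost}\le\epsilon^{-2}\sum_id_i$, and (5) gives $d_i\le Cr_i$.

Consider a maximal stretch of $j$ consecutive indices with $r_i>1/\epsilon$. It ends before $q$, because $r_q=R_T\le1/\epsilon$. So some round $s$, at most $2J$ rounds after the stretch, has $R_s\le1/\epsilon$. By (6), the $d_i$ of the stretch sum to at most $C\epsilon(j+2)J+C/\epsilon\le Cj/\epsilon$. Therefore
$$\sum_id_i\le C\sum_i\min\{r_i,1/\epsilon\}\le\frac CJ\sum_{t<T}\min\{R_t,1/\epsilon\}+CR_T\le C\epsilon^2B_T .$$

**Part 3.** To simulate round $t$, wait for context $x_t$. This takes at most $1/p$ rounds in expectation. While waiting, answer any other context $y$ with the server from a uniformly random earlier simulated service of $y$. Use any server if there is none.

The number of earlier services of $y$ is at least its number of arrivals minus $Q(t)$. By (2) and (6), $\mathbb EQ(t)\le C\epsilon T$. Hence, for $t\ge2$, this number is below $p(t-1)/4$ with probability at most $C\epsilon T/t$. Otherwise the replayed server has mean gap at most $C\Gamma/t$. Waiting thus costs at most $C\epsilon T/t$ in expectation for round $t$. Summing over $t$ completes the proof. ∎

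## D Proof of Theorem 15

The coupling, the first identity of Lemma 1 and the bound $\mathbb P(W^*(t)=0)\ge\epsilon$ hold for arbitrary contexts and for policies that idle. It also remains true that $Z$ does not decrease while $W^*>0$. Take $N=T$.

**Lower bound.** We may assume that $r=\bar R_T\le p^3\epsilon/2$. Let $E$ be the event that no job that arrived before round $T-3$ is present in round $T-2$. It is independent of the arrivals from round $T-3$ on.

If $W^*(T-3)=0$, jobs arrive in rounds $T-3$ and $T-2$, and $Z(T)=0$, then $Z(T-2)=0$, so $E$ holds. Hence $\lambda^2\mathbb P(E)\ge\lambda^2\epsilon-r/p$, which gives $\mathbb P(E)\ge\epsilon/2$.

Simulate the policy on fresh pool jobs through the service of round $T-3$, with its random seed fixed. Repeat independently until $E$ occurs, at most $CL/\epsilon$ times. Then define the output by two hypothetical continuations:

- $\alpha(x)$ is the server used in round $T-1$ if nothing arrives in round $T-3$ and $x$ arrives in round $T-2$.
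- $\psi(x,x')$ is the job served in round $T-1$ if $x$ arrives in round $T-3$, it does not depart in round $T-2$, and $x'$ arrives in round $T-2$.

If the policy would idle, choose arbitrarily. These continuations are disjoint. Given the contexts, each has probability at least $p^3$.

Replacing the last decision by the best available one leaves a nonnegative regret. So $R_T$ is at least the expected departure probability lost in round $T-1$. This gives $r\ge p^3\,\mathbb P(E)\,\mathbb E[\ell_2\mid E]$. All repetitions fail with probability at most $T^{-3}$, and the lower bound follows.

**Upper bound.** Let $n=\lfloor c\epsilon T/L\rfloor$. We may assume that $\mathcal P(n)\le c\epsilon$, since otherwise the bound is trivial.

Repeat the following trial. Idle until $n$ unexamined jobs are waiting, and run a nearly minimax pool learner on the oldest $n$. Serve the next $n_1$ jobs to completion by its routing. Accept if $\lambda$ times their mean service time is at most $1-5\epsilon/8$.

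By the inequalities of Markov and Bernstein, each trial accepts with probability at least $1/2$, and w.h.p. an accepted routing is safe. So w.h.p. the trials end by round $CL(n+n_1)\le c'\epsilon T$, with $c'$ small. The accepted output has expected loss at most $2\mathcal P(n)+T^{-6}$.

Afterwards, route by $\alpha$. To select a job, scan the queue in order of arrival and keep the winner under $\psi$ at each step. By (3) and (4), w.h.p. the queue is empty in one of the last $n_1$ rounds.

From that round on, $Z_{H_u}$ can increase only through a wasted service, or when a waiting $H_u$-job is passed over for a job outside $H_u$. The expected number of wasted services is at most $Cn_1\mathbb E\ell_2$. The second case requires $\psi$ to choose wrongly across the level $u$ for one of the at most $n_1^2$ pairs of recent arrivals, and it adds at most $n_1$ in total. These arrivals are independent of $(\alpha,\psi)$. Integrating over $u$ gives $R_T\le Cn_1^3\,\mathbb E\ell_2+T^{-3}$. ∎

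## E Auxiliary lemmas

*Proof of Lemma 1.* Given the observed history, the remaining requirements are independent geometric variables with means $1/v(x)$. Since $\int_0^1\mathbf 1\{v(x)\ge u\}\,du/v(x)=1$, we get $\mathbb EQ(T)=\int_0^1\mathbb EW_{H_u}(T)\,du$. The oracle never wastes a service and serves an $H_u$-job whenever one is present. So its $H_u$-workload is $W_{H_u}^*$, which proves the first identity.

Let $\Psi_j(w)$ be the mean of the chain $W^*$ after $j$ steps from $w$. Two copies started from $w+1$ and $w$ differ by one, until the step after the lower copy reaches zero. Hence $\Psi_j(w+1)-\Psi_j(w)=\mathbb P(\tau_w\ge j)$.

Since $W(t+1)=(W(t)-1)^++Y(t)+I_t$, and $I_t=1$ implies $W(t)\ge1$,
$$\mathbb E\Psi_{T-t-1}(W(t+1))-\mathbb E\Psi_{T-t}(W(t))=\mathbb E\big[I_t\,h_{T-t}(W(t))\big].$$
Summing over $t<T$ proves the second identity. ∎

**Lemma 16.**

- *(a) $\mathbb P(W_H^*(t)\ge y)\le Ce^{-c(1-\rho_H)y}$. Also $h_j(w)\le Ce^{\epsilon w-c\epsilon^2j}$ and $\sum_{j\ge1}h_j(w)=w/(1-\rho)$.*
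- *(b) $\mathbb P(W_H^*(t)=0)\ge1-\rho_H$. If $t\ge\epsilon^{-2}$, then $\mathbb P(W^*(t)=0)\le C\epsilon$.*
- *(c) For every policy, $k\ge1$ and $T\ge\epsilon^{-2}$, we have $\sum_{t<T}\mathbb P(Q(t)\le k)\le Ck\epsilon T$.*
- *(d) $h_j(w)\ge c\min\{1,\epsilon w\}$ for $w\ge1$ and $1\le j\le\max\{1,c\epsilon^{-2}\}$.*

*Proof.* (a) The variable $Y_H$ has a geometric tail. So $\mathbb Ee^{\zeta(Y_H-1)}\le e^{-\zeta(1-\rho_H)/2}$ for $0\le\zeta\le c(1-\rho_H)$. The first bound follows from (1) and the maximal inequality for nonnegative supermartingales. The second follows from Markov's inequality. The chain moves down only by unit steps, so Wald's identity gives $\mathbb E\tau_w=w/(1-\rho)$.

(b) By (1), $\mathbb P(W_H^*(t)=0)$ is nonincreasing in $t$. Taking expectations in the recursion gives
$$\sum_{s\le t}\mathbb P(W_H^*(s)=0)=(1-\rho_H)t+\mathbb EW_H^*(t+1).\tag{8}$$
Both claims now follow from (a).

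(c) Let $X_j$ be the chain started from $w$ and stopped at zero. For an integer $m\ge1$, let $\varphi(z)=((m-z)^+)^2$. This function is convex and nonincreasing. The chain has negative drift and steps down with probability at least $p$. So $\varphi(X_j)$ is a submartingale, with drift at least $p$ on $[1,m]$. Since $\varphi(0)-\varphi(w)\le2mw$,
$$\mathbb E\,\#\{j<\tau_w:X_j\le m\}\le2mw/p.\tag{9}$$

Each visit of $W^*$ to zero is followed by a jump of mean $\rho\le1$. Thus (8) and (9) give $\sum_{t<T}\mathbb P(W^*(t)\le m)\le Cm\epsilon T$. By the conditional Markov inequality and $W^*\le W$, we have $\mathbb P(Q(t)\le k)\le2\,\mathbb P(W^*(t)\le2k/p)$. This proves (c).

(d) We have $h_1(w)=1$. For other $j$, let $e_j=\mathbb E\min\{\tau_w,j\}$. Since $\mathbb P(X_i>m)\le w/m$, (9) with $m=\lceil\sqrt j\rceil$ gives $e_j\le Cw\sqrt j$. Hence $\mathbb EX_j=w-(1-\rho)e_j\ge w/2$ for $j\le c\epsilon^{-2}$. Also $\mathbb EX_j^2\le w^2+Ce_j\le w^2+Cw/\epsilon$. By the Cauchy–Schwarz inequality,
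$$h_j(w)\ge\mathbb P(X_j>0)\ge\frac{(\mathbb EX_j)^2}{\mathbb EX_j^2}\ge c\min\{1,\epsilon w\}.\qquad∎$$
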